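# On the Error Bounds for Dense Pattern Mining in Graph Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggarwal, Li, Yu and Jin mine dense patterns from a graph stream by min-hash sampling, and bound the probabilities that a fixed pattern is a $\delta$-false positive or a $\delta$-false negative. Their argument imports three tail inequalities. Under the same assumption of fully random hashing, we derive both bounds, with the same constants, from one short lemma. Its proof uses only the inequality of arithmetic and geometric means, one derivative, and Markov's inequality. We obtain the false negative bound for every $\delta>0$, and the false positive bound for $0<\delta\le\delta^*\approx4.115$. The latter was stated with no restriction on $\delta$. We show that it fails for every $\delta>\delta^*$, and our proof gives a corrected bound for that range.

## 1. INTRODUCTION

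Many networks are observed as a long stream of small graphs. For example, **(a)** each paper in a bibliographic stream gives a graph on its authors, and **(b)** each burst of network traffic gives a graph on a few addresses. One wishes to find sets of nodes which tend to appear together (high *affinity*) and are well connected when they do (high *density*). The algorithm of Aggarwal, Li, Yu and Jin [1] estimates both quantities from $k$ min-hash samples. Its main guarantee is the pair of error bounds in Theorems 1 and 2 of [1].

The two estimates look different. Affinity is an average of a fixed number of bits, whereas density is an average of a random number of fractions. The analysis in [1] treats them separately, with two Chernoff bounds for the first and Hoeffding's inequality for the second.

In this paper, we treat both as a ratio of two sums. We attach to the sample a weight which has mean at most 1, and which is large whenever the ratio is badly wrong. The derivative of the logarithm of this weight has denominator $t(1-t)$. All four exponents of [1] then come from the two inequalities
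$$t(1-t)\le t\qquad\text{and}\qquad t(1-t)\le 1/4 .$$
No concentration inequality is assumed.

Earlier work is discussed next. Section 2 sets up the model, and section 3 contains the whole proof. Section 4, which the proof does not need, shows that our range of $\delta$ cannot be enlarged. We conclude in section 5.

### 1.1 Related Work

Min-hash sampling is due to Broder [2], and was applied to association mining in [4]. The tail inequalities used in [1] can all be found in, or derived from, Hoeffding's paper [9]. Mulzer [11] surveys their proofs. The shortest proof with sharp constants that we know is the encoding argument in section 3.4 of that survey, which is related to the likelihood ratio method of Chen [3]. The combinatorial proof of Kuszmaul [10] loses constant factors in the exponent, so it does not give the bounds considered here.

The ingredients of our lemma are known. The closest work is that of Hendriks [8, section 4]. He records the weight we use, notes that its mean is at most 1 under a one-sided hypothesis, and recasts Hoeffding's proof in these terms. Garivier and Cappé [6] use such weights for a random number of summands. The integral in our proof is the Taylor remainder form of the binary relative entropy, which is familiar from proofs of Pinsker's inequality [7]. We claim no new concentration inequality. Our contribution is to combine these ideas so that one computation replaces the separate steps of the error analysis, as detailed in section 3.2.

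## 2. MODELING THE MIN-HASH SAMPLE

Fix a stream $G_1\ldots G_n$ and a set $P$ of at least two nodes. We assume that some graph contains all of $P$, since otherwise $P$ is neither significant nor ever reported. For such a graph $G$, let $h(P,G)$ be the fraction of the $\binom{|P|}{2}$ possible edges on $P$ which are present in $G$.

**Definition 1.** *Let $U$ be the set of stream graphs which contain at least one node of $P$, with repeated graphs counted separately. The affinity $A(P)$ is the fraction of graphs in $U$ which contain all of $P$. The density $D(P)$ is the average of $h(P,G)$ over the graphs which contain all of $P$.*

The pattern is *significant* if $A(P)\ge\theta$ and $D(P)\ge\gamma$, for given thresholds $\theta,\gamma\in(0,1)$.

The min-hash table has $k$ rows. In each row, every graph receives a hash value, and every node records the graph of smallest value which contains it. The hash values are independent and uniform on $[0,1]$. A row *supports* $P$ if all nodes of $P$ record the same graph.

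**Definition 2.** *Let $Z_i=1$ if row $i$ supports $P$, and in that case let $H_i=h(P,G)$, where $G$ is the commonly recorded graph. Otherwise let $Z_i=H_i=0$. Put $L=\sum_i Z_i$ and $W=\sum_i H_i$. The estimated affinity is $A'(P)=L/k$. When $L>0$, the estimated density is $D'(P)=W/L$.*

These are the estimates analyzed in [1]. The first phase of the algorithm keeps $P$ if $L\ge\theta k$. Only then does the second phase compute $D'(P)$ and compare it with $\gamma$. We need just one fact about the table.

**Property 1.** *The pairs $(Z_i,H_i)$ are independent, with $E[Z_i]=A(P)$ and $E[H_i]=D(P)\cdot E[Z_i]$.*

**Proof.** Let $g_i$ be the graph of $U$ with the smallest hash value in row $i$. The $g_i$ are independent and uniform on $U$. A node of $P$ records $g_i$ exactly when it lies in $g_i$, and at least one node of $P$ does. Hence row $i$ supports $P$ exactly when $g_i$ contains $P$, and then $H_i=h(P,g_i)$. Averaging over $U$ gives both expectations. □

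## 3. PROBABILISTIC ERROR BOUNDS

For $x>-1$, define
$$c(x)=\int_0^1\frac{1-s}{1+sx}\,ds .$$
This function is continuous and strictly decreasing, and $c(0)=1/2$. Let $\delta^*$ be the solution of $c(\delta^*)=1/4$. The closed form $c(x)=((1+x)\ln(1+x)-x)/x^2$ shows that $4.11<\delta^*<4.12$.

In the following lemma, $r$ is a true ratio, $p$ is a threshold, and $x$ is a relative error of either sign. The lemma bounds the probability that the observed ratio $Y/X$ passes the threshold by this error, although $r$ lies on the other side.

**Lemma 1.** *Let $(X_i,Y_i)$, $1\le i\le k$, be independent pairs with $X_i\in\{0,1\}$, $0\le Y_i\le X_i$ and $E[Y_i]=r\cdot E[X_i]$. Put $X=\sum_iX_i$ and $Y=\sum_iY_i$. Let $0<p<1$, $m>0$ and $x>-1$, and suppose that $x(r-p)\le0$. Put $q=(1+x)p$, and let $\mathcal B$ be the event that $X\ge m$ and $x(Y-qX)\ge0$. Then*
$$\textbf{(a)}\ \ \Pr(\mathcal B)\le e^{-mpx^2c(x)},\qquad\qquad\textbf{(b)}\ \ \Pr(\mathcal B)\le e^{-2mp^2x^2}.$$

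**Proof.** If $q>1$ then $\mathcal B$ is empty, so let $q\le1$. With the convention $0^0=1$, define the weight
$$R(t)=\Big(\frac tp\Big)^{Y}\Big(\frac{1-t}{1-p}\Big)^{X-Y}.$$

*The weight $R(q)$ has mean at most 1.* It is a product of $k$ independent nonnegative factors, each of which satisfies
$$\Big(\frac qp\Big)^{Y_i}\Big(\frac{1-q}{1-p}\Big)^{X_i-Y_i}\le\ 1+\frac{x\,(Y_i-pX_i)}{1-p}.\tag{1}$$
Indeed, for $X_i=0$ both sides are 1. For $X_i=1$, the two sides are the geometric and arithmetic means of $q/p$ and $(1-q)/(1-p)$, with weights $Y_i$ and $1-Y_i$. The right side has mean at most 1, because $x(r-p)\le0$.

*The weight $R(q)$ is large on $\mathcal B$.* Move $t=(1+sx)p$ from $p$ to $q$ by letting $s$ run from 0 to 1. On $\mathcal B$ we have $x(Y-tX)\ge x(q-t)X\ge mpx^2(1-s)$. Since $R(p)=1$, integrating the derivative of $\ln R$ gives
$$\ln R(q)=\int_0^1\frac{px\,(Y-tX)}{t(1-t)}\,ds\ \ge\ mp^2x^2\int_0^1\frac{1-s}{t(1-t)}\,ds.\tag{2}$$
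(If $q=1$, then $Y=X$ on $\mathcal B$, so there is no singularity at $s=1$.)

The last expression is at least $mpx^2c(x)$, since $t(1-t)\le t=(1+sx)p$. It is also at least $2mp^2x^2$, since $t(1-t)\le1/4$. Markov's inequality for $R(q)$ now gives (a) and (b). □

### 3.1 False Positives and False Negatives

By Property 1, the lemma applies in two ways:

| Estimate | $(X_i,Y_i)$ | $Y/X$ | $r$ | $p$ |
|---|---|---|---|---|
| affinity | $(1,Z_i)$ | $A'(P)$ | $A(P)$ | $\theta$ |
| density | $(Z_i,H_i)$ | $D'(P)$ | $D(P)$ | $\gamma$ |

We now recall the two kinds of error, for a given $\delta>0$.

**Definition 3.** *The pattern $P$ is a $\delta$-false positive if either (i) $A(P)<\theta$ and $A'(P)\ge(1+\delta)\theta$, or (ii) $D(P)<\gamma$, $L\ge\theta k$ and $D'(P)\ge(1+\delta)\gamma$.*

The condition $L\ge\theta k$ says that $P$ reaches the second phase. It is also a hypothesis of Lemma 3 of [1], on which the false positive bound of that paper rests.

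**Definition 4.** *The pattern $P$ is a $\delta$-false negative if it is significant, and either $A'(P)\le(1-\delta)\theta$ or $D'(P)\le(1-\delta)\gamma$.*

**Theorem 1.** *For $0<\delta\le\delta^*$, the pattern $P$ is a $\delta$-false positive with probability at most*
$$e^{-k\theta\delta^2/4}+e^{-2\theta k\gamma^2\delta^2}.\tag{3}$$
*For every $\delta>0$, the same holds with the first term replaced by $e^{-k\theta\delta^2c(\delta)}$.*

**Proof.** Take $x=\delta$. Lemma 1(a) for affinity, with $m=k$, bounds the probability of (i) by $e^{-k\theta\delta^2c(\delta)}$. Lemma 1(b) for density, with $m=\theta k$, bounds that of (ii) by $e^{-2\theta k\gamma^2\delta^2}$. Add the two bounds, and note that $c(\delta)\ge1/4$ for $\delta\le\delta^*$. □

**Theorem 2.** *For every $\delta>0$, the pattern $P$ is a $\delta$-false negative with probability at most*
$$e^{-k\theta\delta^2/2}+e^{-2\theta k(1-\delta)\gamma^2\delta^2}.$$

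**Proof.** For $\delta\ge1$ the second term is at least 1, so let $\delta<1$. Let $P$ be significant, and take $x=-\delta$. An error requires either $A'(P)\le(1-\delta)\theta$, or else both $L\ge(1-\delta)\theta k$ and $D'(P)\le(1-\delta)\gamma$. Lemma 1(a) for affinity, with $m=k$ and $c(-\delta)\ge1/2$, gives the first term. Lemma 1(b) for density, with $m=(1-\delta)\theta k$, gives the second. □

Both theorems extend to thresholds equal to 0 or 1. A threshold of 0 makes the bounds at least 1. A threshold of 1 makes the corresponding errors impossible, since no estimate exceeds 1 and a true value of 1 is estimated exactly.

### 3.2 Comparison with Earlier Proofs

Suppose that the argument of [1] is written out in full, with the short proofs collected in [11] supplying the imported inequalities. One must then:

1. prove the relative entropy bound for the upper tail of a binomial variable;
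2. extend it to variables in $[0,1]$, and reflect it to obtain the lower tail;
3. estimate the relative entropy three times, for the two multiplicative bounds and the additive bound;
4. pass from a mean equal to the threshold to a mean on one side of it;
5. condition on the set of supporting rows, and check that their densities are still independent with mean $D(P)$.

The weight of [8] merges steps 1, 2 and 4, but leaves steps 3 and 5. In our proof, step 5 disappears because a row which does not support $P$ contributes the factor 1 in (1). Step 3 reduces to bounding the denominator in (2), for both signs of the error at once. There is no parameter to optimize, no series expansion, and no use of Hoeffding's lemma or Pinsker's inequality.

## 4. THE RANGE OF THE FALSE POSITIVE BOUND

Theorem 1 of [1] asserts (3) without restricting $\delta$. It is well known that the simplified Chernoff bound behind its first term needs a restriction. We check that the theorem needs one too, so that our Theorem 1 covers every $\delta$ for which the original statement is true. The proof uses the standard lower bound from the method of types [5].

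**Theorem 3.** *For every $\delta>\delta^*$, there are a stream, a pattern $P$, and parameters $\theta,\gamma,k$ for which the probability of a $\delta$-false positive exceeds (3).*

**Proof.** Since $c(\delta)<1/4$, we can choose a rational $q$ with $0<q<1-4c(\delta)$. Put $\theta=q/(1+\delta)$ and $\gamma=1/2$, so that (3) is at most $2e^{-k\theta\delta^2/4}$. Define
$$K(a)=q\ln\frac qa+(1-q)\ln\frac{1-q}{1-a}.$$
Apply the equality in (2) with $X=1$, $Y=q$, $p=\theta$ and $x=\delta$. Since $1-t\ge1-q$, it gives
$$K(\theta)=\theta^2\delta^2\int_0^1\frac{1-s}{t(1-t)}\,ds\ \le\ \frac{\theta\delta^2c(\delta)}{1-q}\ <\ \frac{\theta\delta^2}{4}.$$
By continuity, some rational $a\in(0,\theta)$ satisfies $K(a)<\theta\delta^2/4$.

Take a stream of single-edge graphs, in which a fraction $a$ are the edge $\{1,2\}$ and the rest are the edge $\{1,3\}$. For $P=\{1,2\}$ we have $A(P)=a<\theta$, and $L$ is binomial with parameters $k$ and $a$. Let $qk$ be an integer. If $L=qk$, then $A'(P)=(1+\delta)\theta$ and $D'(P)=1$, so $P$ is reported and is a $\delta$-false positive. Moreover,
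$$\Pr(L=qk)=\binom{k}{qk}q^{qk}(1-q)^{k-qk}\,e^{-kK(a)}\ \ge\ \frac{e^{-kK(a)}}{k+1},$$
because $qk$ is the most likely of the $k+1$ values of a binomial variable with parameters $k$ and $q$. For large $k$, the right side exceeds $2e^{-k\theta\delta^2/4}$. □

The failure has no bearing on the small values of $\delta$ used in the experiments of [1].

## 5. CONCLUSIONS

We derived both error bounds for min-hash dense pattern mining from a single lemma about a ratio of sums, whose proof consists of the computations (1) and (2). Under fully random hashing, this gives the original false negative bound for all $\delta>0$. It gives the original false positive bound for $0<\delta\le\delta^*$, which is exactly the range in which that bound is valid.

## 6. REFERENCES

[1] C. C. Aggarwal, Y. Li, P. S. Yu, and R. Jin. On dense pattern mining in graph streams. *Proceedings of the VLDB Endowment*, 3(1), 2010.

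[2] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[3] X. Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

[4] E. Cohen, M. Datar, S. Fujiwara, A. Gionis, P. Indyk, R. Motwani, J. Ullman, and C. Yang. Finding interesting associations without support pruning. *IEEE TKDE*, 13(1), 2001.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[6] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011. arXiv:1102.2490.

[7] S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. arXiv:1702.05985, 2017.

[8] H. Hendriks. Test martingales for bounded random variables. arXiv:2109.08923, 2021.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

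[10] W. Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.

[11] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.
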